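\documentclass[twocolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ra}{\bar{\mathbf{a}}}
\newcommand{\rA}{\bar{\mathbf{A}}}
\newcommand{\OIR}{\mathrm{OIR}}
\newcommand{\dmax}{d_i\text{\_}\!\max}

\begin{document}

\title{A Direct Proof of the MB-Coherence Guarantee\\ for Multi-Branch Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rossi, Haimovich and Eldar that Multi-Branch Matching Pursuit (MBMP) recovers a sparse signal under the MB-coherence condition. The original proof passes through an exact recovery condition, a mixed-norm estimate and a Neumann series. We replace all three by one application of the classical largest-coefficient argument to the projected data, and no matrix is inverted. The proof keeps the original constants and covers noise, multiple snapshots and arbitrary numbers of branches. Two examples show that the original statement must be read as its own proof uses it, since it is false when read literally.
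\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation tasks, including target localization in MIMO radar \cite{Radar}, ask which few columns of a dictionary explain a set of observations. Trying every subset is too costly. Greedy methods instead pick one column, or \emph{atom}, at a time, and a recovery guarantee says when their choices are correct.

For Orthogonal Matching Pursuit (OMP), the basic guarantee is Tropp's Exact Recovery Condition (ERC) \cite{Tropp}. It also applies to orthogonal least squares \cite{Soussen} and to its rank-aware extension \cite{Davies}. The ERC involves a pseudo-inverse, and bounding this by a Neumann series gives conditions on inner products of atoms \cite{Tropp,Denis}. A second classical approach compares correlations with the largest coefficient of the signal. It is used for OMP in \cite{DET} and \cite[Ch.~5]{FR}, and for projected atoms in \cite{Herzet}.

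Tree-search methods, such as Multipath Matching Pursuit \cite{MMP} and MBMP \cite{RHE}, follow several candidates at each step. Rossi, Haimovich and Eldar \cite{RHE} analyzed MBMP by the first approach. They obtained (\textit{i}) a guarantee for a fixed support, under a condition called MB-ERC, and from it (\textit{ii}) their main result, a guarantee for every support under the MB-coherence condition. We know of no other proof of (\textit{ii}).

This work proves (\textit{ii}) directly by the second approach. The observation is that the largest coefficient should be taken from the \emph{projection of the data} onto the atoms still to be found, and not from the signal. The triangle inequality then produces the MB-coherence expression exactly, noise term included. The whole proof is Appendix A, which uses no outside result. Changing one line gives (\textit{i}).

Section \ref{sec:problem} states the problem and Section \ref{sec:mbmp} recalls the algorithm. Section \ref{sec:guar} presents the guarantees and compares the proofs. Section \ref{sec:num} gives the two examples, and Section \ref{sec:conc} concludes.

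Our notation follows \cite{RHE}. The columns of $\bA$ are $\mathbf{a}_g$, and those indexed by $S$ form $\bA_S$. We write $(\cdot)^H$ for the conjugate transpose, $(\cdot)^\dag$ for the pseudo-inverse and $\be_g$ for a standard basis vector. The columns of $\operatorname{orth}(\mathbf{B})$ are an orthonormal basis of the range of $\mathbf{B}$, and $\Pi^\perp_{\mathbf{B}}$ projects onto the orthogonal complement of that range. Finally, $\dmax$ is the $d_i$-th largest member of a list, counted with multiplicity, and is zero if the list is too short.

\section{Sparse Recovery Problem}\label{sec:problem}

We observe $\bY=\bA\bX+\bE$, where $\bA\in\mathbb{C}^{m\times n}$ is known, $\bE$ is noise, and the non-zero rows of $\bX\in\mathbb{C}^{n\times l}$ are indexed by a set $S^*$ of known size $K$. As in \cite[Secs.~II and IV]{RHE}, we assume throughout that $S^*$ is the unique solution of
\begin{equation}\label{eq:P}
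\min_{|T|\le K}\ \|\Pi^\perp_{\bA_T}\bY\|_F .
\end{equation}
In particular the columns of $\bA_{S^*}$ are linearly independent, since a dependent one could be removed at no cost.

The theorems of \cite{RHE} also require that $\bA$ have full rank and unit columns, and that $\operatorname{spark}(\bA)>2K-\operatorname{rank}(\bX)+1$, where the spark is the size of a smallest dependent set of columns. For $\bE=\mathbf{0}$, the spark bound implies our standing assumption \cite[Thm.~2]{Davies}. We have no other use for these hypotheses.

\section{Multi-Branch Matching Pursuit}\label{sec:mbmp}

\subsection{MBMP}

Given a branch vector $\mathbf{d}=[d_1,\ldots,d_K]$, MBMP grows a tree with $K+1$ levels. Each node carries a provisional support $C$ and a set $\bar C\supseteq C$ of indices that may no longer be selected. At the root, which is level $1$, both are empty.

At a given node, the \emph{refined atom} $\ra_g$ is $\Pi^\perp_{\bA_C}\mathbf{a}_g$ scaled to unit norm, or $\mathbf{0}$ if this projection vanishes. The \emph{score} of $g$ is $\|\bU^H\ra_g\|_2$, where $\bU=\bY$ if $l=1$ and $\bU=\operatorname{orth}(\Pi^\perp_{\bA_C}\bY)$ if $l>1$. A node at level $i$ lists the indices outside $\bar C$ by decreasing score as $g_1,g_2,\ldots$, breaking ties arbitrarily. Each listed $g_t$ with $t\le d_i$ gives a child carrying the sets
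\begin{equation}\label{eq:child}
C\cup\{g_t\}\quad\text{and}\quad\bar C\cup\{g_1,\ldots,g_t\}.
\end{equation}
The output is the support at level $K+1$ with the smallest residual in (\ref{eq:P}).

\subsection{The last level}

Level $K$ is described in two ways in \cite{RHE}. In the proofs, a node takes the available index that leaves the smallest residual, which is why one branch suffices. In the pseudo-code, it takes the index of largest score. By Pythagoras' theorem,
\begin{equation}\label{eq:res}
\|\Pi^\perp_{\bA_{C\cup\{g\}}}\bY\|_F^2=\|\Pi^\perp_{\bA_C}\bY\|_F^2-\|\bY^H\ra_g\|_2^2 ,
\end{equation}
so the \emph{residual rule} is the \emph{score rule} with $\bU=\bY$. Unless stated otherwise, MBMP uses the residual rule at level $K$. Theorem \ref{th:coh} treats both rules.

\section{Recovery guarantees for MBMP}\label{sec:guar}

We state the two guarantees with the numbers they have in \cite{RHE}, and then discuss their proofs. Consider a node at level $i\le K$ with $C\subset S^*$. Let $S\triangleq S^*\setminus C$, and let $\rA_S$ collect the refined atoms indexed by $S$. Noise is measured by the Out-support In-support energy Ratio
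\begin{equation}\label{eq:oir}
\OIR\triangleq\frac{\max_{g\notin S}\|\bU^H\Pi^\perp_{\rA_S}\ra_g\|_2}{M},\quad
M\triangleq\max_{g\in S}\|\bU^H\ra_g\|_2 .
\end{equation}
Both conditions below presuppose that this ratio is defined, i.e., that $M>0$.

The projector in (\ref{eq:oir}) is printed as $\Pi^\perp_{\bA_S}$ in \cite[eq.~(8)]{RHE}. The refined atoms are the ones needed there, both in the proof and for the assertion that $\OIR=0$ without noise. Section \ref{sec:num} shows that the guarantee fails with unrefined atoms.

\subsection{MB-ERC}

\begin{definition}[MB-ERC \cite{RHE}]
The node satisfies MB-ERC if
\begin{equation}\label{eq:erc}
\dmax_{g\notin S}\|\rA_S^\dag\ra_g\|_1<1-\OIR .
\end{equation}
\end{definition}

\begin{theorem}[Recovery on a given support]\label{th:erc}
Suppose that (\ref{eq:erc}) holds at every node with $C\subset S^*$ at levels $1,\ldots,K-1$. Then MBMP with $\mathbf{d}=[d_1,\ldots,d_{K-1},1]$ returns $S^*$.
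\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\subsection{MB-coherence condition}

The next condition depends on the signal only through the number $\OIR$.

\begin{definition}[MB-coherence \cite{RHE}]
The node satisfies MB-coherence if $\OIR<1$ and, for every set $T$ of $K-|C|$ indices outside $C$,\footnote{In \cite[eq.~(13)]{RHE} the second maximum is misprinted as running over indices inside the set. We follow Appendix B of that paper.}
\begin{equation}\label{eq:coh}
\max_{g\in T}\|\rA_T^H\ra_g\|_1+\frac{\dmax_{g\notin T}\|\rA_T^H\ra_g\|_1}{1-\OIR}<2 .
\end{equation}
\end{definition}

\begin{theorem}[Recovery on every support]\label{th:coh}
Suppose that MB-coherence holds at every node with $C\subset S^*$ at levels $1,\ldots,K-1$. Then MBMP with $\mathbf{d}=[d_1,\ldots,d_{K-1},1]$ returns $S^*$.

With the score rule at level $K$, the conclusion remains true if $l=1$, or if $\bE=\mathbf{0}$, or if the hypothesis also holds at level $K$.
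\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\subsection{Discussion}

At a single node, the proof of Theorem \ref{th:coh} in \cite{RHE} has three stages. It separates the noise by an inequality for the $\dmax$ of a sum. It then reaches MB-ERC through a mixed-norm estimate taken from \cite{Davies}. Finally, it removes the pseudo-inverse by the Neumann series bound of \cite{Tropp} on the inverse Gram matrix. We keep the separation of the noise, applied to one atom at a time. The other two stages introduce a pseudo-inverse only to eliminate it again, and the single line (\ref{eq:chain}) replaces both.

The choice of a largest coefficient comes from the analyses of OMP in \cite{DET,FR,Herzet}. Applied to the signal, that choice leaves a noise term in the scores of correct and incorrect atoms alike. It leads to conditions on the signal amplitudes, which are not of the form (\ref{eq:coh}). Projecting $\bU$ onto the range of $\rA_S$ changes no correct score, so our lower bound has no noise term. The argument at a node therefore never mentions $\bX$ or $\bE$. It holds for an arbitrary matrix $\bU$, and hence for any estimate of the signal subspace.

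The proof also accounts for the sets $\bar C$, which the proof in \cite{RHE} does not track. A node with $C\subset S^*$ is a dead end if it has excluded another index of $S^*$. Following the \emph{first} correct child avoids this.

\section{Numerical Examples}\label{sec:num}

Two exact computations show that the readings adopted above are necessary. Neither is used in the proofs.

\subsection{The score rule at the last level}

Take $\bA=\mathbf{I}_4$, $K=2$, $\mathbf{d}=[1,1]$, $\bX=[\be_1,\be_2]$ and $\bE=\varepsilon[\be_3,\be_4]$ with $0<\varepsilon<1$. Then $S^*=\{1,2\}$ uniquely solves (\ref{eq:P}). At the root, $\OIR=\varepsilon$ and the left side of (\ref{eq:coh}) is $1$. By symmetry, assume that index $1$ is selected. At the next node,
\[
\bU=\big[\be_3,\ (\be_2+\varepsilon\be_4)/\sqrt{1+\varepsilon^2}\,\big],
\]
and the score rule selects index $3$. Thus, with several snapshots, conditions at levels $1,\ldots,K-1$ do not suffice for the score rule, however weak the noise.

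\subsection{The projector in the OIR}

Take $K=3$, $\mathbf{d}=[1,1,1]$, $\mathbf{a}_g=\be_g$ for $g=1,3,4$, and
\[
\mathbf{a}_2=[1,4,-1,1]^T/\sqrt{19},\qquad \bY=[69,4,4,5]^T .
\]
The triples omitting $1,2,3,4$ have residuals $272/\sqrt{17}$, $4$, $20/\sqrt{17}$ and $16/\sqrt{17}$. Hence $S^*=\{1,2,3\}$ uniquely solves (\ref{eq:P}). Let $\bX$ be any vector with this support, and let $\bE=\bY-\bA\bX$.

At the root the two projectors agree and $\OIR=64/1173$. The left side of (\ref{eq:coh}) is at most $1+3/(\sqrt{19}\,(1-\OIR))<2$, and index $1$ is selected. At level $2$, the unrefined projector gives
\[
\bY^H\Pi^\perp_{\bA_{\{2,3\}}}\ra_4=\bY^H\big(\be_4-[1,4,0,1]^T/18\big)=0 .
\]
The OIR as printed is therefore zero, and (\ref{eq:coh}) would hold with left side $1+2/\sqrt{18}$. Yet indices $2,3,4$ have scores $17/\sqrt{18}$, $4$ and $5$, so MBMP selects index $4$ and fails.

Both dictionaries can be made redundant, with finite and arbitrarily large spark. Append $N$ new coordinates, on which $\bY$ is zero, and add as atoms the $N+1$ unit vertices of a regular simplex centered at the origin of those coordinates. The spark becomes $N+1$. The new atoms have score zero and mutual inner products $-1/N$, so the strict inequalities above persist for large $N$.

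\section{Conclusions}\label{sec:conc}

An incorrect atom that scores as well as every correct one must violate the inequality in the MB-coherence condition. The condition allows fewer such atoms than there are branches, so one branch is always left for a correct atom. This proves the recovery guarantee for MBMP without passing through an exact recovery condition.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:coh}}

Call a node \emph{clean} if $\bar C\cap S^*=C$, i.e., it has selected only correct indices and has discarded none. The root is clean. We show that a clean node at level $i\le K$ satisfying MB-coherence has a clean child.

Let $\bP$ be the orthogonal projector onto the range of $\rA_S$, and put $\sigma_g\triangleq\|\rA_S^H\ra_g\|_1$. Write $\bP\bU=\sum_{h\in S}\ra_h\bw_h^H$, so that for every $g$,
\begin{equation}\label{eq:expand}
\bU^H\bP\ra_g=\sum_{h\in S}(\ra_h^H\ra_g)\,\bw_h .
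\end{equation}
Choose $j\in S$ for which $w\triangleq\|\bw_j\|_2$ is largest. As $\bP\ra_g=\ra_g$ for $g\in S$ and $M>0$, we have $w>0$. For $g=j$, one term of (\ref{eq:expand}) is $\bw_j$, and the others have total norm at most $(\sigma_j-1)w$. Hence $M\ge(2-\sigma_j)w$.

Call $g\notin S^*$ a \emph{rival} if its score is at least $M$. By (\ref{eq:oir}), replacing $\ra_g$ with $\bP\ra_g$ lowers this score by at most $\OIR\cdot M$. Every rival therefore satisfies
\begin{equation}\label{eq:chain}
(2-\sigma_j)\,w\le M\le\frac{\|\bU^H\bP\ra_g\|_2}{1-\OIR}\le\frac{\sigma_g\,w}{1-\OIR},
\end{equation}
where the last step uses (\ref{eq:expand}). That is, $\sigma_j+\sigma_g/(1-\OIR)\ge2$. By (\ref{eq:coh}) with $T=S$, there are fewer than $d_i$ rivals.

Since the node is clean, its list contains all of $S$ and nothing from $C$. The first member $g_t$ of $S$ in the list has score $M$, so only rivals precede it. Thus $t\le d_i$, and the child (\ref{eq:child}) exists and is clean.

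By induction there is a clean node at level $K$. Its one missing index is available, and the residual rule selects it because $S^*$ uniquely solves (\ref{eq:P}). For the same reason, $S^*$ is the output. This proves the first assertion.

For the score rule, consider the same node. If $l=1$, the two rules agree by (\ref{eq:res}). If $\bE=\mathbf{0}$, then $\Pi^\perp_{\bA_C}\bY$ has rank one, so the scores are a fixed positive multiple of $\|\bY^H\ra_g\|_2$ and the rules agree again. If MB-coherence holds at level $K$, the node has a clean child, whose support is $S^*$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:erc}}

Only the count of rivals changes, and here we use Tropp's estimate \cite{Tropp}. Since $\bP\ra_g=\rA_S(\rA_S^\dag\ra_g)$ is a combination of atoms of score at most $M$, every rival satisfies
\[
(1-\OIR)\,M\le\|\bU^H\bP\ra_g\|_2\le\|\rA_S^\dag\ra_g\|_1\,M .
\]
By (\ref{eq:erc}) there are fewer than $d_i$ rivals, and the proof ends as in Appendix A. \hfill$\square$

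\begin{thebibliography}{10}

\bibitem{Radar} M. Rossi, A. M. Haimovich, and Y. C. Eldar, ``Spatial compressive sensing for MIMO radar,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~2, 2014.

\bibitem{Tropp} J. A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.

\bibitem{Soussen} C. Soussen, R. Gribonval, J. Idier, and C. Herzet, ``Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares,'' arXiv:1111.0522, 2011.

\bibitem{Davies} M. E. Davies and Y. C. Eldar, ``Rank awareness in joint sparse recovery,'' arXiv:1004.4529, 2010.

\bibitem{Denis} L. Denis, D. A. Lorenz, and D. Trede, ``Greedy solution of ill-posed problems: Error bounds and exact inversion,'' arXiv:0904.0154, 2009.

\bibitem{DET} D. L. Donoho, M. Elad, and V. N. Temlyakov, ``Stable recovery of sparse overcomplete representations in the presence of noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~1, 2006.

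\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Herzet} C. Herzet, A. Dr\'emeau, and C. Soussen, ``Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay,'' arXiv:1401.7533, 2014.

\bibitem{MMP} S. Kwon, J. Wang, and B. Shim, ``Multipath matching pursuit,'' arXiv:1308.4791, 2013.

\bibitem{RHE} M. Rossi, A. M. Haimovich, and Y. C. Eldar, ``Multi-branch matching pursuit with applications to MIMO radar,'' arXiv:1312.5765, 2013.

\end{thebibliography}

\end{document}
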